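\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\qedsymbol}{$\bullet$}
\newcommand{\wt}{\widetilde}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ZZ}{\mathbf{Z}}

\title{Covering Supermodular Functions by Simple Bipartite Graphs:\\
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\'erczi and Frank characterized when a positively intersecting
supermodular function can be covered by a simple bipartite graph whose
degrees and edge-number lie between given bounds. Their proof has two
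difficult ingredients: (A) the arc-covering theorem of Frank and Jord\'an,
and (B) a submodularity theorem obtained by uncrossing subpartitions. We
prove their result in full with neither the arc-covering theorem nor an
uncrossing procedure. In place of (A), a graph is read off from a decreasing
chain of minimal vectors, and its degrees are corrected one edge at a time.
The same vectors give a formula from which the submodularity in (B) follows
at once. The proof is self-contained.
\end{abstract}

\section{Introduction}

The theorem of Gale \cite{Gale} and Ryser \cite{Ryser57} on the degrees of
simple bipartite graphs (bigraphs) $G=(S,T;E)$ has a well-known proof in two
steps; see Krause \cite{Krause}. One first builds the graph of a Ferrers
diagram, whose degrees are correct on $T$ and as uneven as possible on $S$.
One then moves edges from nodes of $S$ with large degree to nodes with small
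degree.

B\'erczi and Frank \cite{BF1} found a far-reaching extension, in which each
set $Y\subseteq T$ must have at least $p(Y)$ neighbours for a positively
intersecting supermodular function $p$. Two choices of $p$ on the non-empty
sets show its scope. When $p(Y)$ is $k$ minus the in-degree of $Y$ in a
digraph, it leads, through Edmonds' theorem \cite{Edmonds}, to a
characterization for packing $k$ branchings of prescribed sizes. When
$p(Y)=\ell-|T-Y|$, it gives Ryser's maximum term rank formula
\cite{Ryser58}. The main result of \cite{BF1} has a version with exact
degrees (Theorem~\ref{spec} below) and a general version with lower and upper
bounds on all degrees and on the number of edges (Theorem~\ref{main} below).

In \cite{BF1}, the first version is derived from the supermodular
arc-covering theorem of Frank and Jord\'an \cite{FJ} by an analysis of the
optimal dual families. To reach the second, a set-function $b_0$ is shown to
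be submodular. This takes eight claims on the uncrossing of two
subpartitions, after which the theory of generalized polymatroids is applied.
The matroidal augmentation theorem of \cite{BF2} also rests on \cite{FJ}. Gao
and Yang \cite{GY} proved augmentation theorems for branchings with bounded
root-sets, and discussed their bigraph forms. Their treatment of upper bounds
develops the uncrossing technique of \cite{BF1} further.

The goal of this paper is to show that the two-step proof of the Gale--Ryser
theorem works for an arbitrary $p$, once the right substitute for the Ferrers
diagram is found. We take vectors $x_0\geq x_1\geq\cdots$ such that $x_i$ is
minimal for the requirement $p-i$. Any such chain will do: the differences
$x_{i-1}-x_i$ are the neighbourhoods in a simple bigraph covering $p$
(Lemma~\ref{chain}). The pigeonhole principle shows that edges can be moved
as in the classic proof (Lemma~\ref{move}). Minimal vectors also give an
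explicit formula for the increments of $b_0$, and the formula is visibly
monotone (Theorem~\ref{submod}). All the bounds are then handled together by
one flow argument.

To our knowledge, the chain construction and this proof of submodularity are
new. The theorems themselves, the function $b_0$, and the device of raising
$p$ on singletons are from \cite{BF1}. Lemma~\ref{move} is an abstract
counterpart of Schrijver's exchange of roots between two branchings
\cite{Sch00}, and the use of tight sets to build colour classes is familiar
from supermodular colouring \cite{Sch85}. The two lemmas of
Section~\ref{background} are standard. We include their short proofs, so that
no outside theorem is needed. Our method exploits the symmetry among the nodes
of $S$, and we make no claim about the extensions in \cite{BF2,GY}.

\subsection{Notions and notation}

Throughout, $S$ and $T$ are disjoint, finite, non-empty sets, $V:=S\cup T$
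and $k:=|S|$. For a vector $x$ we write $\wt x(W):=\sum_{v\in W}x(v)$. A
{\bf subpartition} of $Z$ is a possibly empty family $\cT$ of disjoint
non-empty subsets of $Z$.

We are given an integer-valued set-function $p$ on $T$ with $p(\emptyset)=0$.
It is assumed to be {\bf positively intersecting supermodular}, meaning that
\[
p(Y)+p(Z)\leq p(Y\cap Z)+p(Y\cup Z)
\quad\text{whenever } Y\cap Z\neq\emptyset,\ p(Y)>0,\ p(Z)>0.
\]
We put $\wt p(\cT):=\sum_{W\in\cT}p(W)$. In a bigraph $G=(S,T;E)$, the degree
of a node $v$ is $d(v)$, and $\Gamma(W)$ is the set of neighbours of a node or
node-set $W$. The bigraph {\bf covers} $p$ if $|\Gamma(Y)|\geq p(Y)$ for all
$Y\subseteq T$. In a digraph, $\varrho_z(U)$ and $\delta_z(U)$ are the sums of
$z$ over the arcs entering and leaving $U$, respectively.

The conditions will be written with two abbreviations. For an integer
$i\geq 0$, for $X\subseteq S$ and for $Y,Z\subseteq T$, let
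\begin{align}
\tau_i(Z)&:=\max\{\wt p(\cT)-i|\cT| : \cT\text{ a subpartition of }Z\},
\label{tau}\\
h(X,Y)&:=\tau_{|X|}(T-Y)-|X||Y|.\notag
\end{align}
The empty subpartition shows that $\tau_i\geq 0$.

\section{Background results}\label{background}

\subsection{Minimal vectors}

A vector $x:Z\to\ZZ_+$ is {\bf $i$-feasible} on $Z\subseteq T$ if
$\wt x(W)\geq p(W)-i$ for every $W\subseteq Z$. It is {\bf $i$-minimal} if,
in addition, no $i$-feasible vector arises by decreasing one of its components
by~1. A set $W\subseteq Z$ is {\bf tight} if $\wt x(W)=p(W)-i>0$.

An $i$-feasible vector is also $(i+1)$-feasible. By decreasing components as
long as possible, we see that
\begin{equation}\label{reduce}
\text{for every $i$-minimal $x$ there is an $(i+1)$-minimal $x'\leq x$.}
\end{equation}
The next fact belongs to the theory of truncation of supermodular functions
(see \cite{FT,Book}).

\begin{lemma}\label{minimal}
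If $x$ is $i$-minimal on $Z$, then each $t\in Z$ with $x(t)>0$ lies in a tight
set, and $\wt x(Z)=\tau_i(Z)$.
\end{lemma}

\begin{proof}
The first assertion holds since otherwise $x(t)$ could be decreased. For
intersecting tight sets $W$ and $W'$,
\[
\wt x(W)+\wt x(W')=p(W)+p(W')-2i\leq p(W\cap W')+p(W\cup W')-2i
\leq \wt x(W\cap W')+\wt x(W\cup W').
\]
The two ends are equal, so $W\cup W'$ is tight. Hence the maximal tight sets
form a subpartition $\cT$ outside of which $x$ is zero, and
$\wt x(Z)=\wt p(\cT)-i|\cT|\leq\tau_i(Z)$. The reverse inequality follows from
feasibility.
\end{proof}

\subsection{Feasible flows}

The second fact is Frank's extension of Hoffman's circulation theorem
\cite{Frank84}. We give the usual proof (see \cite{Book}).

\begin{lemma}\label{flow}
Let $f\leq g$ be integer vectors on the arcs of a digraph, and let $b$ be an
integer-valued submodular function on its node-sets. If
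$\varrho_f(U)-\delta_g(U)\leq b(U)$ for every $U$, then there is an integer
vector $z$ with $f\leq z\leq g$ and $\varrho_z(U)-\delta_z(U)\leq b(U)$ for
every $U$.
\end{lemma}

\begin{proof}
Increase components of $f$ and decrease components of $g$ by 1 as long as
$f\leq g$ and $\sigma:=b+\delta_g-\varrho_f\geq 0$ remain valid. If finally
$f=g$, take $z:=f$. Otherwise an arc $e$ with $f(e)<g(e)$ enters a set $U$ and
leaves a set $W$ with $\sigma(U)=\sigma(W)=0$. Thus $e$ goes from $W-U$ to
$U-W$. Since $\sigma=b+(\delta_f-\varrho_f)+\delta_{g-f}$ and the middle term
is modular,
\[
0=\sigma(U)+\sigma(W)\geq\sigma(U\cap W)+\sigma(U\cup W)+g(e)-f(e)>0,
\]
a contradiction.
\end{proof}

\section{Covering by simple bigraphs with specified degrees}

\subsection{The bigraph of a chain}

The following lemma is the heart of the proof.

\begin{lemma}\label{chain}
Let $S=\{s_1,\dots,s_k\}$, and let $x_0\geq x_1\geq\dots\geq x_k=0$ be vectors
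such that each $x_i$ is $i$-minimal on $T$. Join $s_j$ to $t\in T$ by
$x_{j-1}(t)-x_j(t)$ edges. The resulting bigraph is simple and covers $p$.
\end{lemma}

\begin{proof}
By construction, $\wt x_j(W)$ is the number of edges between $W\subseteq T$
and $\{s_{j+1},\dots,s_k\}$. Consider an edge $s_jt$. As $x_{j-1}(t)>0$, some
set $Z$ containing $t$ is tight for $x_{j-1}$. Then
\[
p(Z)-j\leq\wt x_j(Z)\leq\wt x_{j-1}(Z)-1=p(Z)-j.
\]
Equality holds throughout, so
\begin{equation}\label{witness}
\wt x_j(Z)=p(Z)-j,\quad\text{and exactly one edge joins $s_j$ to $Z$.}
\end{equation}
In particular, the bigraph is simple.

Suppose that $|\Gamma(Y)|<p(Y)$, and choose such a set $Y$ inclusionwise
minimal. Since $\wt x_0(Y)\geq p(Y)>|\Gamma(Y)|$ edges end in $Y$, some $s_j$
has at least two neighbours in $Y$. Take the largest such $j$, an edge $s_jt$
with $t\in Y$, and a set $Z$ containing $t$ that satisfies \eqref{witness}.
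Then $Y\cap Z$ is a non-empty proper subset of $Y$.

Each of $s_{j+1},\dots,s_k$ has at most one neighbour in $Y$. Therefore exactly
$\wt x_j(Y-Z)$ of them have a neighbour in $Y-Z$, and these are not in
$\Gamma(Y\cap Z)$. Hence
\begin{align*}
|\Gamma(Y)|&\geq|\Gamma(Y\cap Z)|+\wt x_j(Y\cup Z)-\wt x_j(Z)\\
&\geq p(Y\cap Z)+[p(Y\cup Z)-j]-[p(Z)-j]\ \geq\ p(Y).
\end{align*}
The second inequality uses the minimality of $Y$, the feasibility of $x_j$,
and \eqref{witness}. The third is supermodularity, which applies as $p(Y)>0$
and $p(Z)\geq j>0$. This contradicts the choice of $Y$.
\end{proof}

\subsection{Moving an edge}

\begin{lemma}\label{move}
Let $G$ be a simple bigraph covering $p$, and let $s,s'\in S$ satisfy
$d(s)>d(s')$. Then some edge $st$ can be replaced by $s't$ so that the bigraph
remains simple and covers $p$.
\end{lemma}

\begin{proof}
Let $A:=\Gamma(s)-\Gamma(s')$ and $B:=\Gamma(s')-\Gamma(s)$, so that
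$|A|>|B|$. Suppose that the replacement fails for every $t\in A$. Then for each
$t\in A$ there is a set $Y_t$ with $p(Y_t)=|\Gamma(Y_t)|>0$ that loses the
neighbour $s$ and already has the neighbour $s'$. Thus
$Y_t\cap\Gamma(s)=\{t\}$, and $Y_t$ meets $B$.

As $|A|>|B|$, there are distinct $t,u\in A$ for which $Y_t$ and $Y_u$
intersect. The node $s$ is a neighbour of both sets but not of their
intersection. Consequently
\[
p(Y_t)+p(Y_u)=|\Gamma(Y_t)|+|\Gamma(Y_u)|
>|\Gamma(Y_t\cap Y_u)|+|\Gamma(Y_t\cup Y_u)|
\geq p(Y_t\cap Y_u)+p(Y_t\cup Y_u),
\]
contrary to supermodularity.
\end{proof}

\subsection{Realizing a degree-specification}

We can now prove the theorem of \cite[Section 3.2]{BF1}.

\begin{theorem}[B\'erczi and Frank]\label{spec}
Let $m:V\to\ZZ$ satisfy $\wt m(S)=\wt m(T)=\gamma$. Then $m$ is the degree
vector of a simple bigraph covering $p$ if and only if
\begin{equation}\label{cond}
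\wt m(X)+\wt m(Y)+h(X,Y)\leq\gamma
\quad\text{whenever } X\subseteq S,\ Y\subseteq T.
\end{equation}
\end{theorem}

\begin{proof}
Necessity. At least $\wt m(X)+\wt m(Y)-|X||Y|$ edges meet $X\cup Y$. Each
member $W$ of a subpartition of $T-Y$ is joined to $S-X$ by at least
$p(W)-|X|$ edges, so at least $\tau_{|X|}(T-Y)$ edges avoid $X\cup Y$.

Sufficiency. Number $S$ so that $m(s_1)\geq\dots\geq m(s_k)$, and put
$S_i:=\{s_1,\dots,s_i\}$. For $X=\emptyset$ and $Y=T-W$, condition
\eqref{cond} gives $\wt m(W)\geq\tau_0(W)\geq\max\{p(W),0\}$ for every
$W\subseteq T$.

Let $p'$ arise from $p$ by raising its value on each singleton $\{t\}$ to
$m(t)$. A singleton is contained in every set it meets, so $p'$ is positively
intersecting supermodular. With respect to $p'$, the restriction $x_0$ of $m$
to $T$ is $0$-minimal, and \eqref{reduce} yields $i$-minimal vectors $x_i$ with
$x_0\geq x_1\geq\dots\geq x_k$. (The symbols $\tau_i$ and $h$ still refer
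to~$p$.)

By Lemma~\ref{minimal}, $\wt x_i(T)=\sum_{W\in\cT}[p'(W)-i]$ for some
subpartition $\cT$ of $T$. If $Y$ is the union of the singleton members of
$\cT$, then
\[
\wt x_i(T)\leq\wt m(Y)-i|Y|+\tau_i(T-Y)=\wt m(Y)+h(S_i,Y)
\leq\gamma-\wt m(S_i).
\]
In particular, $x_k=0$. Lemma~\ref{chain} now gives a simple bigraph that
covers $p'$, and hence $p$, and has the required degrees on $T$. Since
$\wt d(S_i)=\gamma-\wt x_i(T)$, it satisfies
\begin{equation}\label{major}
\wt d(S_i)\geq\wt m(S_i)\quad(i=1,\dots,k),
\quad\text{with equality for } i=k.
\end{equation}

If $d\neq m$, let $j$ be the first index with $d(s_j)<m(s_j)$. By
\eqref{major}, there is an $\ell<j$ with $d(s_\ell)>m(s_\ell)$. As
$m(s_\ell)\geq m(s_j)$, we have $d(s_\ell)>d(s_j)$, and Lemma~\ref{move} allows
us to move an edge from $s_\ell$ to $s_j$. The degrees on $T$ do not change.
Property \eqref{major} is preserved, since $d\geq m$ still holds on $S_{j-1}$
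and $\wt d(S_i)$ is unchanged for $i\geq j$. Each move decreases
$\sum_{s\in S}|d(s)-m(s)|$, so eventually $d=m$.
\end{proof}

\begin{remark}
For $p\equiv0$ we have $x_i(t)=\max\{m(t)-i,0\}$. The chain then joins $t$ to
$s_1,\dots,s_{m(t)}$, which gives the Ferrers diagram of the classic proof.
\end{remark}

\section{Submodularity via minimal vectors}

The function $b_0$ of \cite[Section 4.1]{BF1} is defined for $X\subseteq S$
and $Z\subseteq T$ by
\[
b_0(X\cup Z):=-h(X,T-Z)=|X||T-Z|-\tau_{|X|}(Z).
\]
Note that $b_0(\emptyset)=0$ and $b_0(V)\leq0$.

\begin{theorem}[B\'erczi and Frank]\label{submod}
The function $b_0$ is submodular on the subsets of $V$.
\end{theorem}

\begin{proof}
Let $U=X\cup Z$ and $i:=|X|$. It suffices to verify the local inequality
\begin{equation}\label{local}
b_0(U)-b_0(U+v)\leq b_0(U+u)-b_0(U+u+v)
\end{equation}
for distinct $u,v\in V-U$. For fixed $Z$, the value $b_0(X\cup Z)$ is a minimum
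of affine functions of $|X|$, and is thus concave in $|X|$. This settles the
case $u,v\in S$. As \eqref{local} is symmetric in $u$ and $v$, we may assume
that $v\in T$.

Let $x$ be any $i$-minimal vector on $Z$. Extend it to $Z+v$ by the least
feasible value, namely
\[
x(v):=\max\Bigl\{0,\ \max_{W\subseteq Z}\,[p(W+v)-i-\wt x(W)]\Bigr\}.
\]
The extension is $i$-minimal, because the constraints inside $Z$ already
prevent the old components from decreasing. By Lemma~\ref{minimal},
$x(v)=\tau_i(Z+v)-\tau_i(Z)$, and therefore
\begin{equation}\label{increment}
b_0(U)-b_0(U+v)=i+x(v)
=\max\Bigl\{i,\ \max_{W\subseteq Z}\,[p(W+v)-\wt x(W)]\Bigr\}.
\end{equation}
Now apply this formula to $U+u$. If $u\in S$, then $i$ grows by 1, and by
\eqref{reduce} we may use a vector $x'\leq x$ on $Z$. If $u\in T$, we may use
the $i$-minimal extension of $x$ from $Z$ to $Z+u$, and $W$ ranges over more
sets. In neither case does the right-hand side of \eqref{increment} decrease,
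which proves \eqref{local}.
\end{proof}

\section{Bounds on the degrees and on the edge-number}

\subsection{The general theorem}

Let $f:V\to\ZZ\cup\{-\infty\}$ and $g:V\to\ZZ\cup\{+\infty\}$ satisfy
$f\leq g$, and let $\alpha\in\ZZ\cup\{-\infty\}$ and
$\beta\in\ZZ\cup\{+\infty\}$ satisfy $\alpha\leq\beta$. As in
\cite[Theorem 5]{HMS}, we state the theorems of
\cite[Sections 5.2 and 5.3]{BF1} together.

\begin{theorem}[B\'erczi and Frank]\label{main}
A simple bigraph $G=(S,T;E)$ covering $p$ with $f\leq d\leq g$ and
$\alpha\leq|E|\leq\beta$ exists if and only if, for all $X\subseteq S$ and
$Y\subseteq T$,
\begin{align}
\wt f(Y)+h(X,Y)&\leq\wt g(S-X),\label{c1}\\
\wt f(X)+h(X,Y)&\leq\wt g(T-Y),\label{c2}\\
\alpha+h(X,Y)&\leq\wt g(S-X)+\wt g(T-Y),\label{c3}\\
\wt f(X)+\wt f(Y)+h(X,Y)&\leq\beta.\label{c4}
\end{align}
\end{theorem}

\begin{proof}
Necessity. Let $G$ have degree vector $m$ and $\gamma$ edges. For $f=g=m$ and
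$\alpha=\beta=\gamma$, each of the four inequalities is a rearrangement of
\eqref{cond}. Relaxing the bounds preserves them.

Sufficiency. Replacing $\pm\infty$ by $\pm M$ for a large integer $M$ keeps all
the hypotheses valid, so we may assume that the bounds are finite. Form a
digraph on $V\cup\{s^*,t^*\}$ with an arc $s^*s$ for each $s\in S$, an arc
$tt^*$ for each $t\in T$, and the arc $t^*s^*$. The unique arc at $v\in V$
receives the bounds $f(v)$ and $g(v)$, while $f(t^*s^*):=\alpha$ and
$g(t^*s^*):=\beta$.

By Theorem~\ref{submod}, $b(U):=b_0(U\cap V)$ is submodular. If
$U\cap V=X\cup(T-Y)$, then $b(U)=-h(X,Y)$ and
\[
\varrho_f(U)-\delta_g(U)=
\begin{cases}
\wt f(Y)-\wt g(S-X)&\text{if } s^*\in U,\ t^*\in U,\\
\wt f(X)-\wt g(T-Y)&\text{if } s^*\notin U,\ t^*\notin U,\\
\alpha-\wt g(S-X)-\wt g(T-Y)&\text{if } s^*\in U,\ t^*\notin U,\\
\wt f(X)+\wt f(Y)-\beta&\text{if } s^*\notin U,\ t^*\in U.
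\end{cases}
\]
Thus \eqref{c1}--\eqref{c4} are precisely the hypothesis of Lemma~\ref{flow}.
Take the vector $z$ it provides. Let $m(v)$ be the value of $z$ on the arc at
$v\in V$, and let $\gamma:=z(t^*s^*)$. Then $f\leq m\leq g$ and
$\alpha\leq\gamma\leq\beta$.

The inequalities $\varrho_z(U)-\delta_z(U)\leq b(U)$ for $U=\{s^*\}$, $U=V$
and $U=\{t^*\}$ give $\gamma\leq\wt m(S)\leq\wt m(T)\leq\gamma$, so these
numbers are equal. For $U=X\cup(T-Y)$ we get
$\wt m(X)-\wt m(T-Y)\leq-h(X,Y)$, which is \eqref{cond}. Theorem~\ref{spec}
supplies the bigraph.
\end{proof}

\subsection{Special cases}

With $\alpha=-\infty$ and $\beta=+\infty$, only \eqref{c1} and \eqref{c2}
remain, and we obtain the degree-constrained theorem of \cite{BF1}. Keeping
$\alpha$, $\beta$, or both finite gives the three parts of its edge-number
theorem. The assumption $p\leq|S|$ made there is not needed separately, as it
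is equivalent to \eqref{c1} for $X=S$ and $Y=\emptyset$.

The simplified conditions of \cite{BF1} follow from \eqref{tau}. If the
supermodular inequality holds for all pairs of sets, then merging two members
of $\cT$ does not decrease $\wt p(\cT)-i|\cT|$. In this case Theorems
\ref{spec} and \ref{main} need only subpartitions with at most one member. If
$p$ is also non-decreasing on the non-empty sets, that member may be taken to
be $T-Y$.

Finally, we recover the theorem of \cite[Section 3.1]{BF1}, which is the form
used there for packing branchings of prescribed sizes.

\begin{corollary}
A vector $m:S\to\{0,1,\dots,|T|\}$ is the degree vector on $S$ of a simple
bigraph covering $p$ if and only if
\begin{equation}\label{onlyS}
\tau_{|X|}(T)\leq\wt m(S-X)\quad\text{for every } X\subseteq S,
\end{equation}
or equivalently, $\wt p(\cT)\leq\sum_{s\in S}\min\{m(s),|\cT|\}$ for every
subpartition $\cT$ of $T$.
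\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} with $f=g=m$ on $S$ and with all other bounds
infinite. Only two conditions are not void: \eqref{c1} for $Y=\emptyset$,
which is \eqref{onlyS}, and \eqref{c2} for $Y=T$, which holds as $m\leq|T|$.
The two forms are equivalent because, for every $q$, the minimum of
$q|X|+\wt m(S-X)$ over $X\subseteq S$ is $\sum_{s\in S}\min\{m(s),q\}$.
\end{proof}

\end{document}
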